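# Generic rigidity of the feasible set in bilinear control of eddy current equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The time-harmonic eddy current equation is considered together with the Coulomb gauge, on a 3D bounded Lipschitz domain with connected boundary and piecewise smooth permeability. We ask which real bounded measurable conductivities make this system solvable, and hence which controls are feasible in the associated bilinear control problem. For a residual set of smooth, complex-valued, divergence-free currents, only the constants do. A given nonconstant piecewise smooth conductivity is the only one that does, for a residual set of the complex-valued currents compatible with it. No regularity or smallness is required of the competing conductivities. For these currents, divergence-penalized optimal controls accumulate only at constants in the first case. In the second case they converge to the given conductivity, provided it is admissible, whatever the target is.

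**Keywords:** PDE-constrained optimization, eddy current equations, Coulomb gauge, discontinuous electric conductivity, generic uniqueness, divergence penalization.

**MSC 2010:** 35Q61, 35N10, 35R30, 49J20

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary $\Gamma$. We study the eddy current system

$$
\begin{cases}
\operatorname{curl}\mu^{-1}\operatorname{curl}y+\mathrm i\omega\sigma y=j&\text{in }\Omega\\
\operatorname{div}y=0&\text{in }\Omega\\
y\times n=0&\text{on }\Gamma
\end{cases}\tag{1.1}
$$

for a complex vector potential $y$, with current $j$, frequency $\omega>0$, permeability $\mu$ and conductivity $\sigma$. To estimate a possibly discontinuous conductivity from a target $y_d$, Yousept [12] proposed the problem

$$
\min\ J(y,\sigma):=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\varkappa2\int_\Omega\sigma^2\,dx\quad\text{s.t. (1.1) and }0\le\sigma\le\sigma_{\max},\tag{P}
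$$

where $\varkappa>0$. He approximated it by problems $(\mathrm P^\tau)$, in which the gauge $\operatorname{div}y=0$ is dropped, a term $-\hat c\nabla\operatorname{div}y$ with $\hat c>0$ is added to the equation, and $\frac\tau2\|\operatorname{div}y\|_{L^2}^2$ is added to $J$.

The first equation of (1.1) implies $\mathrm i\omega\operatorname{div}(\sigma y)=\operatorname{div}j$. The gauge is therefore a restriction on $\sigma$. We write $\Sigma(j)$ for the set of real $\sigma\in L^\infty(\Omega)$ for which (1.1) has a solution. It is shown in [12, Proposition 3.1] that constant controls are feasible when $\operatorname{div}j=0$, and the analysis there proceeds under the assumption that some control is feasible. Our question is: *over which conductivities does (P) actually minimize?*

We answer it for generic currents, in the sense of Baire category, when $\mu$ is piecewise smooth with respect to a finite Lipschitz partition. For generic divergence-free $j$, smooth or square integrable,

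$$\Sigma(j)=\{\text{constant functions}\}$$

at every frequency (Theorem 5.1). Thus (P) is a minimization over one real number.

One can also build a current from a nonconstant piecewise smooth $\sigma^\dagger$ and a divergence-free field $y^\dagger$, by evaluating the left-hand side of (1.1). Every current with $\sigma^\dagger\in\Sigma(j)$ arises in this way, and so do those of [12, Examples 5.1–5.4]. For generic $y^\dagger$ we obtain

$$\Sigma(j)=\{\sigma^\dagger\}$$

(Theorem 5.2). Here the gauge identifies the conductivity without any measurement. The consequences for $(\mathrm P^\tau)$ are drawn in Corollary 5.1. Genericity cannot be omitted (Example 5.1). It refers to complex currents that may vary throughout $\Omega$; real currents and currents confined to a prescribed coil are not covered.

The mechanism is easiest to describe when $\operatorname{div}j=0$. Then $\sigma$ is constant along both $\operatorname{Re}y$ and $\operatorname{Im}y$, and hence along their Lie bracket. As in the theorems of Frobenius and Chow, $\sigma$ is locally constant wherever these three fields are independent. The difficulty is that $y$ depends on the unknown $\sigma$, which ranges over all of $L^\infty(\Omega)$. One current has to exclude all competitors at once, and the second derivatives of $y$ need not be continuous, so that finite-order jet transversality is not available. We show instead that, along the field lines, the response to $\sigma$ is half a derivative smoother than the field produced by the current. It therefore cannot cancel a small plane wave of high frequency.

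A conflict between the Coulomb gauge and a variable conductivity is familiar in computational electromagnetism. The usual Coulomb-gauged formulation contains an additional scalar potential in the conductor [1, 2], and [5] states as a rule that this potential can be eliminated in the Coulomb gauge only for a uniform conductivity. That rule has exceptions, and Theorem 5.1 is a rigorous generic version of it. Other work on coefficient control imposes gradient constraints [11] or uses finitely many control parameters [7].

The closest mathematical result known to us is due to Enciso and Peralta-Salas [6]. They prove that $\operatorname{curl}u=fu$, $\operatorname{div}u=0$ has only the zero solution for an open dense set of factors $f\in C^k$, $k\ge7$. There, too, the divergence constraint makes a coefficient a first integral of the solution. Their coefficient is given, smooth and generic, whereas ours is unknown and merely measurable. The idea of measuring regularity along a vector field is taken from Chemin's work on the Euler equations [3, 4]. We know of no earlier description of $\Sigma(j)$ for generic currents.

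Section 2 fixes the notation, and Section 3 proves the regularity estimate. Section 4 shows that, generically, two compatible conductivities differ by a constant in each subdomain. Section 5 treats the interfaces and proves the main theorems.

## 2 Notation

Let $\Omega_1,\dots,\Omega_M$ be pairwise disjoint Lipschitz domains whose closures have union $\overline\Omega$, and let $\Omega_\circ:=\Omega_1\cup\dots\cup\Omega_M$. A real function is *piecewise smooth* if it belongs to $L^\infty(\Omega)\cap C^\infty(\Omega_\circ)$. Throughout, $\mu$ is piecewise smooth and bounded below by a positive constant.

A measurable function is *locally constant* in an open set if it is a.e. constant near each point of that set. The Jacobian matrix of a field $X$ is $\nabla X$. A set is *residual* if its complement is meager, that is, a countable union of nowhere dense sets.

We put $L:=\operatorname{curl}\mu^{-1}\operatorname{curl}$ and use the following spaces of $\mathbb C^3$-valued fields:

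$$
\mathbf V:=\mathbf H_0(\operatorname{curl})\cap\mathbf H(\operatorname{div}),\qquad
\mathbf H:=\{u\in\mathbf L^2(\Omega)\mid\operatorname{div}u=0\},
$$

$$
\mathbf V_0:=\mathbf V\cap\mathbf H,\qquad
\mathbf G:=\mathbf H\cap\mathbf C^\infty(\overline\Omega).
$$

The space $\mathbf G$ carries its Fréchet topology. For $j\in\mathbf L^2(\Omega)$, a solution of (1.1) is a field $y\in\mathbf V_0$ with $Ly+\mathrm i\omega\sigma y=j$ in distributions. This agrees with feasibility in [12], since test fields are dense in $\mathbf H_0(\operatorname{curl})$.

The embedding $\mathbf V\hookrightarrow\mathbf L^2(\Omega)$ is compact, and $\|v\|_{\mathbf V}\le C\|\operatorname{curl}v\|_{L^2}$ on $\mathbf V_0$; see [10] and [12, Section 3]. Hence

$$\mathfrak a_\sigma(w,v):=(\mu^{-1}\operatorname{curl}w,\operatorname{curl}v)_{L^2}+\mathrm i\omega(\sigma w,v)_{L^2}$$

is coercive on $\mathbf V_0$, uniformly in real $\sigma\in L^\infty(\Omega)$.

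Let $g\in\mathbf H$ and $c\in\mathbb R$. There is a unique $y\in\mathbf V_0$ with $\mathfrak a_c(y,v)=(g,v)_{L^2}$ for all $v\in\mathbf V_0$. Both sides vanish for $v\in\nabla H_0^1(\Omega)$, and $\mathbf H_0(\operatorname{curl})=\mathbf V_0\oplus\nabla H^1_0(\Omega)$. Thus $c\in\Sigma(g)$.

For $c=0$ we denote this solution by $y_g$, so that $Ly_g=g$. The currents $j$ with $\sigma^\dagger\in\Sigma(j)$ are then exactly

$$j_g:=g+\mathrm i\omega\sigma^\dagger y_g,\qquad g\in\mathbf H.\tag{2.1}$$

By interior elliptic regularity, $g\mapsto y_g$ is continuous from $\mathbf G$ to $\mathbf C^\infty(\Omega_\circ)$.

If $v$ is a divergence-free test field supported in $\Omega_\circ$, then $Lv\in\mathbf G$ and $y_{Lv}=v$. Any smooth divergence-free field in a ball agrees on a smaller ball with a divergence-free test field, obtained by cutting off a vector potential.

**Lemma 2.1.** *Let $\sigma\in L^\infty(\Omega)$. As $u$ ranges over $\mathbf H$, the solutions $w\in\mathbf V_0$ of $\mathfrak a_\sigma(w,v)=(u,v)_{L^2}$ for all $v\in\mathbf V_0$ are dense in $\mathbf V_0$. Moreover, $\mathbf G$ and $\{y_g\mid g\in\mathbf G\}$ are dense in $\mathbf H$.*

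*Proof.* Every continuous linear functional on $\mathbf V_0$ has the form $\mathfrak a_\sigma(\cdot,v)$. If it annihilates these solutions, then $v\in\mathbf V_0$ is orthogonal to $\mathbf H$, so $v=0$.

Since $\Gamma$ is connected, every element of $\mathbf H$ is the curl of an $\mathbf H^1$ field [9, Theorem I.3.4]. Smoothing this field shows that $\mathbf G$ is dense in $\mathbf H$. The orthogonal projection onto $\mathbf H$ maps test fields into $\mathbf V_0$, so $\mathbf V_0$ is dense in $\mathbf H$. The last claim now follows from the first one with $\sigma=0$. □

## 3 Regularity along field lines

All functions in this section are real. Let $B$ be an open ball and let $X\in C^1(B;\mathbb R^3)$ be divergence-free. Its local flow $\Phi_t$ is of class $C^1$ and preserves volume. For locally bounded $\phi$ we set $D\phi:=\operatorname{div}(\phi X)$, and we apply $D$ componentwise to vectors.

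**Lemma 3.1.**

(i) *For $\phi,\psi\in L^\infty_{\rm loc}(B)$, the equation $D\phi=\psi$ holds if and only if, for every $t$,*

$$\phi(\Phi_tx)=\phi(x)+\int_0^t\psi(\Phi_rx)\,dr\tag{3.1}$$

*for a.e. $x$ in the domain of $\Phi_t$. In particular, $D$ satisfies the product rule on such functions. If $\phi$ and $\psi$ are continuous, then (3.1) holds for every $x$.*

(ii) *If $\phi\in C^1(B)$, then in distributions*

$$\nabla D\phi=D\nabla\phi+(\nabla X)^T\nabla\phi.\tag{3.2}$$

(iii) *If $U$ is a continuous field with $\operatorname{div}U\in L^\infty_{\rm loc}(B)$, then*

$$D\operatorname{div}U=\operatorname{div}\big(DU-(\nabla X)U\big).\tag{3.3}$$

*Proof.* For a test function $\eta$ supported in the domain of the flow,

$$\frac d{dt}\int\phi\,(\eta\circ\Phi_{-t})\,dx=-\int\phi\,X\cdot\nabla(\eta\circ\Phi_{-t})\,dx.$$

Integration in $t$ gives one implication in (i), and evaluation at $t=0$ gives the other.

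Identities (3.2) and (3.3) are direct calculations for smooth $\phi$ and $U$, and they persist under mollification. For (3.3), note that its left-hand side applied to $\eta$ equals $\int U\cdot\nabla(X\cdot\nabla\eta)\,dx$. □

**Proposition 3.1.** *Let $B'\Subset B$ be concentric balls, $m,d\in\mathbb N$ and $\Lambda>0$. Suppose that $s\in L^\infty(B)$, $z\in L^2(B;\mathbb R^d)$ and $X=X_0+\Theta z$, with a constant matrix $\Theta$, satisfy*

$$
-\Delta z=\sum_{r=1}^3\partial_r(A_rz)+(P+sQ)z+sF,\qquad\operatorname{div}X=0,\qquad\operatorname{div}(sX)=R\cdot z.\tag{3.4}
$$

*Assume that $\|s\|_{L^\infty}$, $\|z\|_{L^2}$, $|\Theta|$ and the $C^{m,1/2}(\overline B)$ norms of $A_r,P,Q,F,R,X_0$ are at most $\Lambda$. Then $z\in W^{2,6}_{\rm loc}(B)$, and every integral curve $\gamma:[0,T]\to B'$ of $X$ satisfies*

$$\|\gamma\|_{C^{m+1}}+\|z\circ\gamma\|_{C^m}+\|(\nabla z)\circ\gamma\|_{C^m}\le C(B',B,m,d,\Lambda).\tag{3.5}$$

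*Proof.* We shrink the ball finitely many times, always keeping $\overline{B'}$ in its interior. Each membership in a function space below comes with a bound depending only on $B',B,m,d,\Lambda$.

Interior estimates for the Laplacian give successively $z\in H^1$, $z\in H^2$ and $z\in W^{2,6}\subset C^{1,1/2}$. In particular, $X\in C^{1,1/2}$ and Lemma 3.1 applies.

Let $\mathcal A^k$ consist of all $\phi$ with $D^q\phi\in C^{0,1/2}$ for $0\le q\le k$. Define $\mathcal B^k$ likewise with $L^\infty$ in place of $C^{0,1/2}$. Both are algebras. Since $D\phi=X\cdot\nabla\phi$ for $\phi\in C^1$, induction on $k\le m$ gives

$$z\in\mathcal A^k\quad\Longrightarrow\quad C^{k,1/2}\subset\mathcal A^k\ \text{ and }\ X\in\mathcal A^k.\tag{3.6}$$

We prove that $z,\nabla z\in\mathcal A^k$ for $k\le m$. This is known for $k=0$. Assume it for some $k<m$.

Then $Dz=(\nabla z)X\in\mathcal A^k$, so $z\in\mathcal A^{k+1}$. By (3.6), the coefficients in (3.4) belong to $\mathcal A^{k+1}$. Moreover,

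$$\nabla X=\nabla X_0+\Theta\nabla z\in\mathcal A^k,\qquad Ds=R\cdot z\in\mathcal A^k.$$

In particular, $s\in\mathcal B^{k+1}$. Each component $z_0$ of $z$ thus solves

$$-\operatorname{div}(\nabla z_0+U_0)=\psi_0\quad\text{with }U_0\in\mathcal A^{k+1},\ \psi_0\in\mathcal B^{k+1}.$$

Put $z_q:=D^qz_0$ and $\psi_q:=D^q\psi_0$. Formula (3.2) reads

$$\nabla z_{q+1}=D\nabla z_q+(\nabla X)^T\nabla z_q,\tag{3.7}$$

and it shows inductively that $\nabla z_q\in\mathcal A^{k-q}$ for $q\le k$. Applying (3.3) and (3.7) repeatedly, we obtain

$$-\operatorname{div}(\nabla z_q+U_q)=\psi_q\qquad(0\le q\le k+1),$$

where

$$U_{q+1}=DU_q-(\nabla X)U_q-\big(\nabla X+(\nabla X)^T\big)\nabla z_q\in\mathcal A^{k-q}.$$

For $q=k+1$ this is a Poisson equation for $z_{k+1}\in C^{0,1/2}$, with $U_{k+1}\in C^{0,1/2}$ and $\psi_{k+1}\in L^\infty$. The interior estimate for such data gives $z_{k+1}\in C^{1,1/2}$ in a smaller ball. (Subtract the Newtonian potential of the cut-off data and use Weyl's lemma; see [8, Chapter 4 and Theorem 8.32].)

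Reading (3.7) for $q=k,k-1,\dots,0$ now yields $\nabla z_q\in\mathcal A^{k+1-q}$. Thus $\nabla z\in\mathcal A^{k+1}$, which completes the induction.

Finally, $D$ acts along $\gamma$ as $d/dt$ by Lemma 3.1(i), and $\gamma'=X\circ\gamma$. This proves (3.5). □

**Remark 3.1.** The hypotheses control $(\nabla X_0)\circ\gamma$ only in $C^{m-1,1/2}$, whereas (3.5) controls $(\nabla z)\circ\gamma$ in $C^m$. This is the gain of half a derivative used below.

## 4 Generic currents

Only the product $\omega\sigma$ enters (1.1), so we take $\omega=1$ until the main theorems are stated. We fix a piecewise smooth $\sigma^\dagger$ which is either zero or nonconstant, and define $j_g$ by (2.1).

Write $\sigma=\sigma^\dagger+s$ and $y=y_g+w$. Then $\sigma\in\Sigma(j_g)$ if and only if there is $w\in\mathbf V_0$ with

$$Lw+\mathrm i\sigma^\dagger w=-\mathrm isy.\tag{4.1}$$

We call such $(s,w)$ a *pair for $g$*. Equation (4.1) can be written as $Lw+\mathrm i\sigma w=-\mathrm isy_g$. Testing with $w$ gives

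$$\|w\|_{\mathbf V}\le C\|s\|_{L^\infty}\|g\|_{L^2}.\tag{4.2}$$

In the rest of this section $g\in\mathbf G$, and all balls are compactly contained in $\Omega_\circ$. The gauge gives no information on $s$ at the zeros of $y$. To deal with these, we work with three divergence-free fields:

$$u_1:=y,\qquad u_2:=\operatorname{curl}y,\qquad u_3:=Ly.$$

Define $w_l$ and $u_l^\dagger$ in the same way from $w$ and $y_g$, so that $u_l=u^\dagger_l+w_l$. For $l\in\{1,2,3\}$ and a ball $B$, consider the following property of a pair:

$(\mathrm H_l)$ For every $r<l$, we have $u_r\in C^1(B)$ and $s$ is locally constant in $B\cap\{u_r\ne0\}$.

Every pair has property $(\mathrm H_1)$.

**Lemma 4.1.** *If $u\in C^1(B)$ and $s\in L^\infty(B)$ is locally constant in $\{u\ne0\}$, then $\nabla(su)=s\nabla u$ in $B$.*

*Proof.* Let $\vartheta$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Put $u^\varepsilon:=\vartheta(|u|/\varepsilon)u$. Near each point, either $s$ is constant or $u^\varepsilon$ vanishes, so $\nabla(su^\varepsilon)=s\nabla u^\varepsilon$.

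We have $|\nabla u^\varepsilon|\le C|\nabla u|$. Also $\nabla u^\varepsilon\to\nabla u$ a.e. as $\varepsilon\to0$, because $\nabla u=0$ a.e. on $\{u=0\}$. Dominated convergence gives the claim. □

**Lemma 4.2.** *Let a pair satisfy $(\mathrm H_l)$ in $B$. Then*

$$\operatorname{div}(su_l)=f\quad\text{in }B,\qquad f:=\begin{cases}-w\cdot\nabla\sigma^\dagger&\text{if }l=1\\0&\text{if }l=2,3.\end{cases}\tag{4.3}$$

*The vector $z$ of real and imaginary parts of $w_1,\dots,w_l$ satisfies (3.4) with $X=\operatorname{Re}u_l$ and $X_0=\operatorname{Re}u_l^\dagger$. The coefficients $A_r,P,Q,R$ are smooth and independent of $g$ and of the pair. The coefficient $F$ is a linear expression in $u_1^\dagger,\dots,u_l^\dagger$ with fixed smooth coefficients. In particular, $u_l\in W^{2,6}_{\rm loc}(B)$.*

*Proof.* For $l=1$, take the divergence of (4.1). For $l=2$ and $l=3$, Lemma 4.1 gives $su_2=\operatorname{curl}(su_1)$ and $su_3=\operatorname{curl}(s\mu^{-1}u_2)$, respectively. This proves (4.3).

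Put $\beta:=\nabla\log\mu$. Then $\operatorname{curl}w_2=\mu w_3+\beta\times w_2$, and the same holds for $u_2$. Also $w_3=-\mathrm i(\sigma^\dagger w_1+su_1)\in\mathbf L^2(\Omega)$ by (4.1). Since $-\Delta w_r=\operatorname{curl}\operatorname{curl}w_r$, the first $l$ of the following equations hold, where Lemma 4.1 is used for the last two:

$$
\begin{aligned}
-\Delta w_1&=\beta\times\operatorname{curl}w_1-\mathrm i\mu\sigma^\dagger w_1-\mathrm is\mu u_1\\
-\Delta w_2&=\operatorname{curl}(\beta\times w_2-\mathrm i\mu\sigma^\dagger w_1)-\mathrm is(\mu u_2+\nabla\mu\times u_1)\\
-\Delta w_3&=-\mathrm i\operatorname{curl}(\sigma^\dagger w_2+\nabla\sigma^\dagger\times w_1)-\mathrm is(\mu u_3+\beta\times u_2).
\end{aligned}
$$

Substituting $u_r=u_r^\dagger+w_r$ gives the form (3.4). The regularity follows from Proposition 3.1. □

In the situation of Lemma 4.2, write $u_l=a+\mathrm ib$ and $f=f_1+\mathrm if_2$ with real $a,b,f_1,f_2$. Set

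$$[a,b]:=(\nabla b)a-(\nabla a)b=\operatorname{curl}(b\times a),\qquad f_3:=a\cdot\nabla f_2-b\cdot\nabla f_1.$$

**Definition 4.1.** A nonconstant integral curve $\gamma:[0,T]\to B$ of $a$ is *exceptional* if one of the following holds with a nowhere vanishing $\xi:[0,T]\to\mathbb R^3$.

- (E1) Either $\xi=(a\times b)\circ\gamma$, or $\xi=(a\circ\gamma)\times e$ for a unit vector $e$; and $\xi\cdot([a,b]\circ\gamma)=0$.
- (E2) The function $s$ is of class $C^1$ near the curve, $\xi=(\nabla s)\circ\gamma$, and $\xi\cdot([a,b]\circ\gamma)=f_3\circ\gamma$.

**Lemma 4.3.** *There is a residual set $\mathcal R_1\subset\mathbf G$ with the following property. If $g\in\mathcal R_1$ and a pair for $g$ satisfies $(\mathrm H_l)$ in a ball, then it has no exceptional curve in that ball.*

*Proof.* Fix $l$, concentric balls $B'\Subset B$, a number $N\in\mathbb N$ and orthonormal vectors $\zeta,p\in\mathbb R^3$. Let $\mathcal E$ be the set of $g\in\mathbf G$ having a pair with $\|s\|_{L^\infty}\le N$, property $(\mathrm H_l)$ in $B$, and an exceptional curve $\gamma:[0,1/N]\to B'$ on which

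$$|\zeta\cdot\gamma'|\ge1/N,\qquad|p\cdot\xi|\ge1/N,\qquad|\xi|\le N.\tag{4.4}$$

For any exceptional curve, the orthonormal pairs with $\zeta\cdot\gamma'(0)\ne0$ and $p\cdot\xi(0)\neq0$ form a nonempty open set. After the curve is shortened, (4.4) holds for large $N$. Hence countably many sets $\mathcal E$ cover all currents to be excluded, and it suffices to show that $\mathcal E$ is nowhere dense.

*Step 1: A perturbation.* Fix $g_0\in\mathbf G$ and $n\in\mathbb N$, and put $m:=n+2$. For $\lambda\ge1$ let

$$W(x):=\lambda^{-m-1/2}\cos(\lambda\zeta\cdot x)\,p.$$

Then $\operatorname{div}W=0$, $\operatorname{curl}\operatorname{curl}W=\lambda^2W$, and $W$ is bounded in $C^{m,1/2}$ uniformly in $\lambda$.

Let $v$ equal $W$, $\lambda^{-2}\operatorname{curl}W$ or $\lambda^{-2}W$ for $l=1,2,3$, respectively. Choose a real $\chi\in C_c^\infty(\Omega_\circ)$ equal to one near $\overline B$, and define

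$$v_\lambda:=\mathrm i\operatorname{curl}(\chi\lambda^{-2}\operatorname{curl}v),\qquad g_\lambda:=Lv_\lambda\in\mathbf G.$$

Then $y_{g_\lambda}=v_\lambda$, this field equals $\mathrm iv$ near $\overline B$, and $\|g_\lambda\|_{C^n(\overline\Omega)}\le C\lambda^{-1/2}$.

Let $\mathcal N$ be the open set of $g'\in\mathbf G$ with $\|g'\|_{L^2}<1$ and $\|y_{g'}\|_{C^{m+3}(\overline B)}<1$. We claim that $g_0+g_\lambda+\mathcal N$ does not meet $\mathcal E$ for large $\lambda$. Since $g_0$ and $n$ are arbitrary, this claim proves that $\mathcal E$ is nowhere dense.

*Step 2: Uniform bounds.* Suppose that $g\in\mathcal E\cap(g_0+g_\lambda+\mathcal N)$. Below, "bounded" means bounded independently of $\lambda$, $g$, the pair and the curve.

The fields $u_r^\dagger$ with $r<l$ are bounded in $C^{m+1}(\overline B)$. So is $u_l^\dagger-\mathrm i\rho W$, where $\rho=1$ for $l=1,2$ and $\rho=\mu^{-1}$ for $l=3$. By (4.1) and (4.2), $w_1,w_2,w_3$ are bounded in $L^2$. Lemma 4.2 and Proposition 3.1 therefore apply with $\Lambda$ independent of $\lambda$.

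It follows that $\gamma$ is bounded in $C^{m+1}$. Since $W$ is real, the functions

$$a\circ\gamma,\quad b\circ\gamma,\quad(\nabla a)\circ\gamma,\quad(\nabla f)\circ\gamma,\quad f_3\circ\gamma$$

are bounded in $C^m$. With $\theta:=\zeta\cdot\gamma$, we also have

$$(\nabla b)\circ\gamma=-(\rho\circ\gamma)\,\lambda^{1/2-m}\sin(\lambda\theta)\,p\zeta^T+\text{a function bounded in }C^m.\tag{4.5}$$

The function $\xi$ is bounded in $C^m$. This is immediate in case (E1). In case (E2), we apply (3.2) to the equation $a\cdot\nabla s=f_1$ and use Lemma 3.1(i) to get

$$\xi'=(\nabla f_1)\circ\gamma-\big((\nabla a)\circ\gamma\big)^T\xi.$$

The bound then follows from $|\xi|\le N$ by repeated differentiation.

*Step 3: The contradiction.* In both cases, $\xi\cdot([a,b]\circ\gamma)$ is bounded in $C^m$. Inserting (4.5) and using $a\circ\gamma=\gamma'$, we find that

$$(\rho\circ\gamma)\,(p\cdot\xi)\,\theta'\;\lambda^{1/2-m}\sin(\lambda\theta)$$

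is bounded in $C^m$. The first three factors are bounded in $C^m$, and by (4.4) they are bounded away from zero.

We may therefore divide by them and take $\theta$ as the independent variable. Hence $\theta\mapsto\lambda^{1/2-m}\sin(\lambda\theta)$ is bounded in $C^m$ on an interval of length at least $N^{-2}$. For $\lambda\ge2\pi N^2$, its $m$th derivative has supremum $\lambda^{1/2}$ on that interval. This is impossible for large $\lambda$. □

**Lemma 4.4.** *Let $g\in\mathcal R_1\cap\mathrm i\mathcal R_1$. If a pair for $g$ satisfies $(\mathrm H_l)$ in $B$, then $s$ is locally constant in $B\cap\{u_l\ne0\}$.*

*Proof.* Put $X_1:=a$, $X_2:=b$ and $X_3:=[a,b]$. These fields are divergence-free and belong to $W^{1,6}_{\rm loc}(B)$. We claim that

$$\operatorname{div}(sX_q)=f_q,\qquad q=1,2,3.\tag{4.6}$$

For $q=1,2$ this is (4.3). For a test function $\eta$, the functions $a\cdot\nabla\eta$ and $b\cdot\nabla\eta$ belong to $C_c^1(B)$, so

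$$
\begin{aligned}
\int s\,[a,b]\cdot\nabla\eta\,dx&=\int s\,\big(a\cdot\nabla(b\cdot\nabla\eta)-b\cdot\nabla(a\cdot\nabla\eta)\big)\,dx\\
&=\int(f_2a-f_1b)\cdot\nabla\eta\,dx=-\int f_3\eta\,dx.
\end{aligned}
$$

This is the case $q=3$.

Let $O$ be the open subset of $B$ where $(a\times b)\cdot[a,b]\ne0$. In $O$, the coordinate vectors can be written as $e_r=\sum_q\alpha_{rq}X_q$ with $\alpha_{rq}\in W^{1,6}_{\rm loc}(O)$. Thus

$$\partial_r\eta=\operatorname{div}(\eta e_r)=\sum_qX_q\cdot\nabla(\alpha_{rq}\eta).$$

Testing (4.6) with $\alpha_{rq}\eta$ gives $\partial_rs=\sum_q\alpha_{rq}f_q$, which is continuous. Therefore $s\in C^1(O)$ and $[a,b]\cdot\nabla s=f_3$ in $O$.

If $\nabla s\ne0$ at a point of $O$, a short integral curve of $a$ starting there is exceptional of type (E2). Consequently, $\nabla s=0$ and $f_1=0$ in $O$.

Next, every nonconstant integral curve $\gamma$ of $a$, however short, meets $O$. Suppose that one does not. If $a\times b\ne0$ somewhere on it, then a part of it is exceptional of type (E1). Otherwise $b\circ\gamma=\alpha\,(a\circ\gamma)$ with a $C^1$ function $\alpha$. Differentiating this identity gives

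$$[a,b]\circ\gamma=\alpha'\,(a\circ\gamma).$$

A part of the curve is then exceptional with $\xi=(a\circ\gamma)\times e$, for any unit vector $e$ not parallel to $\gamma'(0)$. Both cases contradict $g\in\mathcal R_1$.

In particular, $O$ is dense in $\{a\ne0\}$, and $f_1=0$ in that set by continuity. Given $x$ with $a(x)\ne0$, choose $t$ with $\Phi_t(x)\in O$, where $\Phi$ is the flow of $a$. By (3.1), $s=s\circ\Phi_t$ a.e. near $x$. Since $s$ is constant near $\Phi_t(x)$, it is a.e. constant near $x$.

Finally, $(s,-\mathrm iw)$ is a pair for $-\mathrm ig\in\mathcal R_1$. It also satisfies $(\mathrm H_l)$, and $\operatorname{Re}(-\mathrm iu_l)=b$. The same argument shows that $s$ is locally constant in $\{b\neq0\}$. □

**Lemma 4.5.** *For $g$ in a residual set $\mathcal R_2\subset\mathbf G$, the current $j_g$ has no zero in $\Omega_\circ$.*

*Proof.* Fix $x^0\in\Omega_\circ$. For $r=1,2,3$, with indices taken modulo 3, choose a divergence-free test field $v_r$ supported in $\Omega_\circ$ that equals

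$$-\tfrac12\mu(x^0)(x_{r+1}-x^0_{r+1})^2e_r$$

near $x^0$. The matrix $Y(x)$ with columns $Lv_r+\mathrm i\sigma^\dagger v_r$ is the identity at $x^0$. It is therefore invertible on a closed ball $\mathcal K$ about $x^0$.

For $c\in\mathbb C^3$, adding $\sum_rc_rLv_r$ to $g$ adds $Yc$ to $j_g$. The result vanishes somewhere in $\mathcal K$ only if $c\in(-Y^{-1}j_g)(\mathcal K)$. This smooth image of a three-dimensional ball is a null set in $\mathbb C^3$.

Hence the currents $g$ for which $j_g$ has no zero in $\mathcal K$ form an open dense set. Countably many such balls cover $\Omega_\circ$. □

**Proposition 4.1.** *For $g$ in a residual subset of $\mathbf G$ and every pair $(s,w)$ for $g$, the function $s$ is constant in each of $\Omega_1,\dots,\Omega_M$.*

*Proof.* Let $g\in\mathcal R_1\cap\mathrm i\mathcal R_1\cap\mathcal R_2$, and let $B$ be a ball. Lemmas 4.2 and 4.4 lead from $(\mathrm H_1)$ to $(\mathrm H_2)$, and then to $(\mathrm H_3)$. One more application shows that $u_1,u_2,u_3$ are continuous and that $s$ is locally constant wherever one of them is nonzero.

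The equation $j_g=u_3+\mathrm i\sigma u_1$ gives

$$|j_g|\le|u_3|+\|\sigma\|_{L^\infty}|u_1|,$$

first a.e. and then everywhere in $B$. Since $j_g$ has no zero, $s$ is locally constant in $B$. The subdomains are connected, and the claim follows. □

## 5 The feasible set

It remains to exclude a finite-dimensional family of competitors. Let $\mathcal S\cong\mathbb R^M$ be the space of real functions that are constant in each subdomain. Let $\mathcal S_*$ be the following open subset:

$$\mathcal S_*:=\begin{cases}\{s\in\mathcal S\mid s\text{ is nonconstant}\}&\text{if }\sigma^\dagger=0\\ \mathcal S\setminus\{0\}&\text{if }\sigma^\dagger\text{ is nonconstant.}\end{cases}$$

For $s\in\mathcal S$ and $u\in\mathbf H$, define $K_su\in\mathbf V_0$ by

$$\mathfrak a_{\sigma^\dagger+s}(K_su,v)=-\mathrm i(su,v)_{L^2}\qquad\forall\,v\in\mathbf V_0,$$

and set

$$T_su:=\operatorname{div}\big(su+(\sigma^\dagger+s)K_su\big)\in H^{-1}(\Omega).$$

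The bounded operator $T_s:\mathbf H\to H^{-1}(\Omega)$ depends smoothly on $s$. If $(s,w)$ is a pair for $g$, then (4.1) implies

$$w=K_sy_g,\qquad T_sy_g=0.\tag{5.1}$$

**Lemma 5.1.** *For every $s\in\mathcal S_*$, the operator $T_s$ has infinite rank.*

*Proof.* We use the following observation twice. If $\phi\in L^\infty$ is nonconstant in a ball, then $\operatorname{div}(\phi v)\ne0$ for some divergence-free test field $v$ supported in that ball. Indeed, some $\partial_r\phi$ is nonzero in a smaller concentric ball, and we take $v=e_r$ there.

*Case 1: $s$ is nonconstant.* The operator $K_s$ is compact into $\mathbf L^2(\Omega)$. If $T_s$ had finite rank, then $u\mapsto\operatorname{div}(su)$ would be compact from $\mathbf H$ to $H^{-1}(\Omega)$.

Since $\Omega$ is connected, some $x^0\in\Omega$ lies on the boundaries of two subdomains in which $s$ takes different values. The subdomains are Lipschitz, so the functions $s(x^0+\varepsilon\,\cdot)$ are bounded in $BV$ of the unit ball as $\varepsilon\to0$. Along a sequence they converge in $L^1$ to some $\tilde s$. Each of the two subdomains contains a cone with vertex $x^0$, so $\tilde s$ is nonconstant.

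Choose a divergence-free test field $v$ and a test function $\eta$ in the unit ball with $\int\tilde s\,v\cdot\nabla\eta\,dx\neq0$. Put

$$v_\varepsilon:=\varepsilon^{-3/2}v\Big(\frac{\cdot-x^0}\varepsilon\Big),\qquad\eta_\varepsilon:=\varepsilon^{-1/2}\eta\Big(\frac{\cdot-x^0}\varepsilon\Big).$$

Then $v_\varepsilon\rightharpoonup0$ in $\mathbf H$, and $\eta_\varepsilon$ is bounded in $H_0^1(\Omega)$. But $\int sv_\varepsilon\cdot\nabla\eta_\varepsilon\,dx$ has a nonzero limit along the sequence. This contradicts compactness.

*Case 2: $s$ is a nonzero constant and $\sigma^\dagger$ is nonconstant.* Now $T_su=\operatorname{div}(\sigma^\dagger K_su)$, and $K_s$ has dense range in $\mathbf V_0$ by Lemma 2.1. It suffices to show that $v\mapsto\operatorname{div}(\sigma^\dagger v)$ has infinite rank on $\mathbf V_0$.

The set of points near which $\sigma^\dagger$ is not a.e. constant is nonempty. It has no isolated points, since punctured balls are connected. Thus there are arbitrarily many disjoint balls in $\Omega$ in each of which $\sigma^\dagger$ is nonconstant. The observation above gives nonzero images with disjoint supports, and these are linearly independent. □

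**Proposition 5.1.** *For $g$ in a residual subset of $\mathbf G$, no pair for $g$ has $s\in\mathcal S_*$.*

*Proof.* Fix $s_0\in\mathcal S_*$. By Lemmas 2.1 and 5.1, the map $g\mapsto T_{s_0}y_g$ has infinite rank on $\mathbf G$. Hence there are a real subspace $Z\subset\mathbf G$ of dimension $M+1$ and a bounded real-linear map $\Pi:H^{-1}(\Omega)\to\mathbb R^{M+1}$ such that

$$Z\ni g\mapsto\Pi T_sy_g\in\mathbb R^{M+1}$$

is invertible for $s=s_0$. It remains invertible for all $s$ in a closed ball $\mathcal K\subset\mathcal S_*$ about $s_0$.

The set $\mathcal E_{\mathcal K}$ of all $g\in\mathbf G$ with $\Pi T_sy_g=0$ for some $s\in\mathcal K$ is closed. For fixed $g$, the set $\{g'\in Z\mid g+g'\in\mathcal E_{\mathcal K}\}$ is a smooth image of the $M$-dimensional ball $\mathcal K$. It is therefore a null set in $Z$, and $\mathcal E_{\mathcal K}$ has empty interior.

Countably many balls $\mathcal K$ cover $\mathcal S_*$, and (5.1) completes the proof. □

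We now return to an arbitrary frequency. The standing assumptions of Section 2 on $\Omega$ and $\mu$ remain in force.

**Theorem 5.1.** *For every $j$ in a residual subset of $\mathbf G$, and for every $j$ in a residual subset of $\mathbf H$, the following holds. For all $\omega>0$ and all real $\sigma\in L^\infty(\Omega)$, system (1.1) is solvable if and only if $\sigma$ is constant.*

**Theorem 5.2.** *Let $\omega>0$ and let $\sigma^\dagger$ be nonconstant and piecewise smooth. Then*

$$\Sigma(g+\mathrm i\omega\sigma^\dagger y_g)=\{\sigma^\dagger\}$$

*for every $g$ in a residual subset of $\mathbf G$, and for every $g$ in a residual subset of $\mathbf H$.*

*Proof of Theorems 5.1 and 5.2.* Absorb $\omega$ into the conductivities. For Theorem 5.1 take $\sigma^\dagger=0$, so that $j_g=g$ and the residual set does not depend on $\omega$. Constants belong to $\Sigma(g)$ by Section 2, and $\sigma^\dagger\in\Sigma(j_g)$ by construction. The assertions in $\mathbf G$ thus follow from Propositions 4.1 and 5.1.

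To pass to $\mathbf H$, let $\{\psi_n\}$ be dense in $L^1(\Omega)$ for Theorem 5.2, and dense in its subspace of functions with mean zero for Theorem 5.1. The set of $g\in\mathbf H$ for which the conclusion fails is the union of the sets

$$\mathcal F_{n,N}:=\Big\{g\in\mathbf H\ \Big|\ \text{some pair for }g\text{ has }\|s\|_{L^\infty}\le N,\ \Big|\int_\Omega s\psi_n\,dx\Big|\ge\frac1N\Big\}.$$

Each $\mathcal F_{n,N}$ is closed. Indeed, let $g_k\to g$ in $\mathbf H$ with corresponding pairs $(s_k,w^k)$. By (4.2) and the compact embedding, along a subsequence $s_k$ converges weakly-$*$ in $L^\infty(\Omega)$, and $w^k$ converges weakly in $\mathbf V_0$ and strongly in $\mathbf L^2(\Omega)$. Equation (4.1) and both inequalities pass to the limit.

The complement of $\mathcal F_{n,N}$ contains a residual subset of $\mathbf G$. By Baire's theorem and Lemma 2.1, that subset is dense in $\mathbf H$. So $\mathcal F_{n,N}$ is nowhere dense in $\mathbf H$. □

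### 5.1 Divergence penalization

We use the following result [12, Theorem 4.2]. If (P) has a feasible point, then every sequence of optimal solutions $(y_\tau,\sigma_\tau)$ of $(\mathrm P^\tau)$, with $\tau\to\infty$, has a subsequence converging to an optimal solution of (P). The convergence is strong in $\mathbf V\times L^r(\Omega)$ for all $1\le r<\infty$.

**Corollary 5.1.** *Let $y_d\in\mathbf L^2(\Omega)$ and $\varkappa,\hat c,\sigma_{\max}>0$ be arbitrary, and let $1\le r<\infty$.*

(i) *If $j$ belongs to one of the residual sets of Theorem 5.1, then the feasible controls of (P) are exactly the constants in $[0,\sigma_{\max}]$. Moreover,*

$$\min_{c\in[0,\sigma_{\max}]}\|\sigma_\tau-c\|_{L^r(\Omega)}\to0\quad\text{as }\tau\to\infty.$$

(ii) *If $j=j_g$ with $g$ in one of the residual sets of Theorem 5.2, and $0\le\sigma^\dagger\le\sigma_{\max}$, then $(y_g,\sigma^\dagger)$ is the only feasible point of (P). Moreover,*

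$$(y_\tau,\sigma_\tau)\to(y_g,\sigma^\dagger)\quad\text{in }\mathbf V\times L^r(\Omega)\text{ as }\tau\to\infty.$$

*Proof.* The feasible controls are the elements of $\Sigma(j)$ that satisfy the pointwise bounds. Apply the two theorems, and then the cited convergence result to arbitrary sequences $\tau\to\infty$. □

**Remark 5.1.** In case (i), a nonconstant conductivity is not recovered in the limit for any choice of target. In case (ii), $\sigma^\dagger$ is recovered even for $y_d=0$. For such currents, convergence of the penalized controls to $\sigma^\dagger$ is thus a consequence of the way $j$ was constructed, and says nothing about the information contained in $y_d$.

### 5.2 Nongeneric currents

**Example 5.1.** Let $\Omega=(-\frac12,\frac12)^3$, $\mu=1$ and $j=\phi(x_2,x_3)e_1$ with $\phi$ square integrable. For any real bounded $\sigma(x_2,x_3)$, let $u\in H_0^1((-\frac12,\frac12)^2)$ solve

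$$-\Delta u+\mathrm i\omega\sigma u=\phi.$$

Then $y=u(x_2,x_3)e_1$ solves (1.1). Hence $\Sigma(j)$ contains every bounded conductivity that is independent of $x_1$.

If $g$ has the same form as $j$ and $\sigma^\dagger$ is independent of $x_1$, then $j_g$ has this form too. Neither theorem therefore extends to all currents.

**Remark 5.2.** The theorems do not decide any individual current, such as those used in [12]. The proof varies both the real and the imaginary part of $g$ in every ball of $\Omega_\circ$. We leave open whether Theorem 5.1 holds generically among real currents, or among currents supported in a prescribed coil.
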